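\documentclass[11pt,fleqn]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\vc}[1]{\boldsymbol{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\para}{\medskip$\diamond$ }

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{setup}{Setup}
\numberwithin{equation}{section}

\title{The Smallest Persistent Reductions\\ for Regularization with Norms Near $\ell_1$}
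\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A persistent reduction is a subspace, computed from the data alone, that contains the solutions of a regularized loss minimization problem for a whole class of losses. We determine how small it can be in the worst case when the regularizer may be any norm, polyhedral or not, within a factor $K$ of the $\ell_1$ norm. With $n$ samples, $p$ features and $L=\log p/\log K$, the optimal dimension is $L^{n-1-o(1)}$ for fixed $n\ge2$ and all $K\ge2$. Hence no norm improves on the exponent given by tensor kernels. If the norm is drawn at random, independently of the design, the optimum drops to $\Theta(L^{(n-1)/2})$. This is attained by a lasso with random weights, whose reduction is a set of features found by extreme ray identification. In contrast, every fixed polyhedral norm has two-sample designs with no reduction at all. When $K$ is a fixed power of $p$, we find the optimal dimension exactly.
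\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{The Problem Statement.}
We study the problems
\begin{align}\label{prob}
\min_{\bb\in\R^p}~ f(\X\bb)+\eta\, r(\bb),
\end{align}
with a design $\X=[\bx_1\,\cdots\,\bx_p]\in\R^{n\times p}$, a loss $f:\R^n\to\R\cup\{+\infty\}$, a parameter $\eta>0$, and a norm $r$. Optimal solutions are understood to have a finite objective value.

Jalali \cite{Jal20} introduced \emph{persistent reductions} for \eqref{prob}. These are subspaces, found without any call to the loss, which contain all optimal solutions for all losses in a class $\mathfrak F(\X,\by)$ attached to a reference point $\by$. For polyhedral $r$, and under a geometric condition on the data, he obtains such a subspace from the extreme rays of a cone. For uniform random data on the sphere, the expected number of these rays stays bounded as $p$ grows \cite{KTZ20}. He observes that such a bound calls for a model of the data, and he proposes non-polyhedral regularizers as a next step. We ask how far this program can go: \emph{what is the best size guarantee, valid for every design, that any regularizer can offer?}

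Denote by $D(r,\X)$ the least dimension of a subspace containing all optimal solutions of \eqref{prob} for all $f$ and $\eta$. The Euclidean norm has $D(r,\X)\le n$ by the representer theorem, but it is of no use for variable selection. We therefore keep $r$ close to $\ell_1$. We say that $r$ has \emph{distortion at most $K$} if, after rescaling,
\begin{align}\label{eq:dist}
\norm{\bb}_1/K\le r(\bb)\le\norm{\bb}_1\quad\text{for all }\bb,
\qquad\text{and we set}\quad L=\frac{\log p}{\log K}.
\end{align}
For any nonnegative loss, a solution of \eqref{prob} is then optimal for the $\ell_1$-regularized problem up to a factor $K$.

\paragraph{A Special Case of the Main Theorems.}
The picture is clearest when $n$ and $K$ are constants.

\begin{theorem}[Main results; simplified]\label{thm:simple}
Fix $n\ge2$ and $K\ge2$, let $r$ range over the norms on $\R^p$ with distortion at most $K$, and let $p\to\infty$. Then
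\begin{align*}
\min_{r\text{ polyhedral}}\ \max_{\X}\ D(r,\X)&=p,\\
\min_{r}\ \max_{\X}\ D(r,\X)&=(\log p)^{n-1-o(1)},\\
\inf_{r\text{ random}}\ \sup_{\X}\ \E\, D(r,\X)&=\Theta\bigl((\log p)^{(n-1)/2}\bigr).
\end{align*}
\end{theorem}

The lower bounds hold even if the reduction knows $\by$, has to serve only convex quadratic losses minimized at $\by$, and has to retain only one optimal solution of each problem. The upper bounds hold for all losses and all $\eta$, with no condition on the data.

\paragraph{Main Contributions.}
(i) The principal result is the lower bound in the second line (Theorem~\ref{thm:det}). It assumes no smoothness or symmetry of the norm. The matching upper bound follows from the tensor kernels of Salzo and Suykens \cite{SS20,SSR18}.
(ii) We prove both bounds in the third line, uniformly in $n$ and also for $K$ close to $1$ (Theorem~\ref{thm:rand}). The optimal example is a weighted lasso, so it falls within the polyhedral framework of \cite{Jal20}.
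(iii) For $K=p^{1/L}$ with $L$ fixed, we find the exact value of the second quantity (Theorem~\ref{thm:exact}).

The third line shows why the second is delicate: no distribution over designs that is chosen before the norm can give the exponent $n-1$. We first pass to a section of the dual norm whose gradients spread some mass over many coordinates. On that section we prove that about $L^{n-1}$ gradients are linearly independent, by pairing them with functions of the columns that have zero marginals in all but one direction.

\paragraph{Scope.}
The norm, or its distribution, is chosen before the design. The deterministic bound is for fixed $n$ and is sharp only up to a factor $\exp(O(\sqrt{\log L}))$.

\section{The Main Results}

Section~\ref{sec:prelim} replaces the losses by a condition on the dual norm. Section~\ref{sec:thms} states the two main theorems, and Section~\ref{sec:cor} treats special cases. The remaining proofs are in Sections~\ref{sec:rand} and~\ref{sec:ingr}.

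\subsection{Preliminaries}\label{sec:prelim}

We write $[p]=\{1,\dots,p\}$, $\one_T$ for the indicator vector of a set $T$, and $c,C$ for positive constants that may change from line to line. The dual norm of $r$ is $h$, so that $\partial h(\bz)=\{\bb: r(\bb)\le1,\ \ip{\bb}{\bz}=h(\bz)\}$. Condition \eqref{eq:dist} reads $\norm{\bz}_\infty\le h(\bz)\le K\norm{\bz}_\infty$.

\paragraph{Transversals.}
A \emph{transversal} for $(h,\X)$ is a subspace that meets $\partial h(\X^T\bt)$ for every $\bt\in\R^n$. Let $d(h,\X)$ be the least dimension of a transversal, and let $d_n(h)=\max_{\X\in\R^{n\times p}} d(h,\X)$. The Grassmannians are compact and $\partial h$ is bounded with a closed graph, so $d(h,\cdot)$ is lower semicontinuous. In particular, the designs attaining $d_n(h)$ form an open set.

\begin{lemma}\label{lem:kkt}
(i) Every nonzero optimal solution of \eqref{prob} is a positive multiple of an element of $\partial h(\X^T\bt)$ for some $\bt$ with $\X^T\bt\ne\vc0$.

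(ii) Fix $\by\ne\vc0$. Suppose that, for each loss $f_{\bt}(\bu)=\ip{\bt}{\bu-\by}^2$ and all small enough $\eta$, a subspace contains at least one optimal solution. Then it is a transversal. In particular, $d(h,\X)\le D(r,\X)$.
\end{lemma}
\begin{proof}
(i) An optimal $\bb$ minimizes $r$ on $\bb+\ker\X$, so $\X^T\bt\in\partial r(\bb)$ for some $\bt$. If $\bb\ne\vc0$, this gives $h(\X^T\bt)=1$ and $\bb/r(\bb)\in\partial h(\X^T\bt)$.

(ii) Let $\bz=\X^T\bt\ne\vc0$ and $b=\ip{\bt}{\by}>0$. In terms of $t=\ip{\bb}{\bz}$, the problem is to minimize $(t-b)^2+\eta|t|/h(\bz)$. For $\eta<2b\,h(\bz)$ the minimizer is positive, so each optimal $\bb$ is a positive multiple of an element of $\partial h(\bz)$. The other $\bt$ are covered by symmetry, by limits, and by $\vc0\in\partial h(\vc0)$.
\end{proof}

The next bound is standard in $\ell_1$ regression; see, e.g., \cite{DDH09}.

\begin{lemma}\label{lem:auerbach}
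Every nonzero subspace $S\subseteq\R^p$ satisfies $\sum_{i}\sup_{\bb\in S\setminus\{\vc0\}}|\beta_i|/\norm{\bb}_1\le\dim S$.
\end{lemma}
\begin{proof}
Let $(\vc b^j)$ be an Auerbach basis of $(S,\norm{\cdot}_1)$. Thus $\norm{\vc b^j}_1=1$, and the coefficients of any $\bb\in S$ are at most $\norm{\bb}_1$ in absolute value. Then $|\beta_i|\le\norm{\bb}_1\sum_j|b^j_i|$. Sum over $i$.
\end{proof}

\paragraph{Sections and Cubes.}
A norm $g$ is a \emph{section} of $h$ if $g(\bz)=h(\vc V\bz)$ for an injective matrix $\vc V$. Since $\vc V^T\partial h(\vc V\bz)\subseteq\partial g(\bz)$, the map $\vc V^T$ sends transversals for $(h,\X\vc V^T)$ to transversals for $(g,\X)$. Hence
\begin{align}\label{eq:mono}
d_n(g)\le d_n(h).
\end{align}
An \emph{$(N,\Lambda)$-cube} is a norm $g$ on $\R^N$ with $g\le\norm{\cdot}_\infty$ and $g(\be_i)\ge e^{-\Lambda}$ for all $i$. Writing $2z_i\be_i=\bz+(2z_i\be_i-\bz)$ for a largest entry $z_i$, we get
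\begin{align}\label{eq:cube}
g(\bz)\ge(1-2\Lambda)\norm{\bz}_\infty .
\end{align}
For any norm $g$, and independent uniform signs $\varsigma_i$, define
\[
U(T)=\max\{g(\bz):\norm{\bz}_\infty\le1,\ \operatorname{supp}\bz\subseteq T\},
\qquad \bar g(\bz)=\E\, g\bigl((\varsigma_iz_i)_i\bigr).
\]
The norm $\bar g$ is invariant under sign changes, so it is nondecreasing in each $|z_i|$. The following is James's blocking argument \cite{Jam64}.

\begin{lemma}\label{lem:james}
(i) If $T_1,\dots,T_N\subseteq T$ are disjoint and $U(T_j)\ge e^{-\Lambda}U(T)>0$ for all $j$, then some section of $g$ is an $(N,\Lambda)$-cube.

(ii) Under \eqref{eq:dist}, if $N^a\le p$ for positive integers $N,a$, then some section of $h$ is an $(N,a^{-1}\log K)$-cube.
\end{lemma}
\begin{proof}
(i) As the $j$-th column of $\vc V$, take a maximizer for $U(T_j)$ divided by $U(T)$.

(ii) Split $[N^a]$ into $N$ equal parts, keep a part with the least $U$, and repeat $a$ times. The value of $U$ starts at most $K$ and ends at least $1$. So in some step it drops by a factor of at most $K^{1/a}$, and (i) applies there.
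\end{proof}

\subsection{The Key Condition and the Main Theorems}\label{sec:thms}

Our hard designs live on sections of the following kind. Here $A=A(n)$ is a large constant, fixed in Section~\ref{sec:ingr}.

\begin{setup}[Diffuse Norms]\label{set:diffuse}
Let $k\ge A$ be an integer. A norm $g$ on $\R^s$ is \emph{$k$-diffuse} if $s\ge k^{Ak}$, $g\le\norm{\cdot}_\infty$, and for some $\eps\in[k^{-10},1/100]$,
\begin{itemize}
\item[(a)] $\bar g(\one_T)\ge1-\eps$ whenever $|T|\ge e^{-Ak}s$, and
\item[(b)] $U(T)\le1-30\eps$ whenever $|T|\le\lceil s^{49/50}\rceil$.
\end{itemize}
\end{setup}

Thus any $e^{-Ak}$ fraction of the coordinates nearly saturates the norm, while no $s^{-1/50}$ fraction does. This is not an assumption on $r$. The proof either finds such a section or concludes without it.

\begin{theorem}[Main Theorem; fixed norms]\label{thm:det}
For every $n\ge2$ there is a constant $C_n$ such that, if $K\ge2$ and $L\ge C_n$, then every norm on $\R^p$ with distortion at most $K$ satisfies
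\[
d_n(h)\ \ge\ L^{n-1}\exp\bigl(-C_n\sqrt{\log L}\bigr).
\]
Conversely, for any $L>0$ and $k=2\lceil L/2\rceil$, the $\ell_{k/(k-1)}$ norm has distortion at most $K$ and satisfies $D(r,\X)\le\binom{n+k-2}{n-1}$ for all $\X$.
\end{theorem}
\begin{proof}
The converse is the computation of \cite{SS20,SSR18}. The distortion is $p^{1/k}\le K$. By Lemma~\ref{lem:kkt}(i), each solution is a multiple of some vector $(\ip{\bx_i}{\bt}^{k-1})_{i}$. It therefore lies in the span of the vectors $(P(\bx_i))_i$, where $P$ runs over the monomials of degree $k-1$ in $n$ variables.

For the lower bound, let $L$ be large and put
\[
J=\lceil\sqrt{\log L}\,\rceil,\qquad k=\lfloor Le^{-10J}\rfloor\ge\sqrt L .
\]
Lemma~\ref{lem:james}(ii), with $N_0=\lfloor e^{L/4}\rfloor$ and $a=\lceil\log K\rceil\le4\log K$, gives a section that is an $(N_0,1)$-cube. Apply Proposition~\ref{prop:dich} to it repeatedly, at most $J$ times. As long as no $k$-diffuse section appears, we obtain $(N_j,\Lambda_j)$-cubes with
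\[
\log N_j\ge200^{-J}L/5\ge ke^{4J},\qquad
\Lambda_{j+1}\le\max\{e^{-3J}\Lambda_j,\ L^{-3}\}.
\]
Since $e^{4J}/\log L\to\infty$, the hypotheses of that proposition hold at every step.

If a $k$-diffuse section appears, Proposition~\ref{prop:diffuse} and \eqref{eq:mono} give $d_n(h)\ge k^{n-1}/2$, which is the claim. Otherwise $\Lambda_J\le L^{-3}$. By \eqref{eq:cube}, the last cube is then dual to a norm on $\R^{N_J}$ with distortion at most $e^{3/L^3}$. The corresponding parameter $L'=\frac13L^3\log N_J$ lies between $L^3$ and $(\log N_J)^7$. So Theorem~\ref{thm:rand}(ii) applies and gives $d_n(h)\ge(L^3/Cn)^{(n-1)/2}\ge L^{n-1}$.
\end{proof}

\begin{theorem}[Main Theorem; random norms]\label{thm:rand}
There is an absolute constant $C$ such that the following hold for $n\ge2$, $K>1$ and $L\ge Cn$.
\begin{itemize}
\item[(i)] Let $w_i=\xi_i^{1/L}$, with $\xi_1,\dots,\xi_p$ independent and uniform on $[1/p,1]$. The norm $r(\bb)=\sum_iw_i|\beta_i|$ has distortion at most $K$. For every $\X$, the set
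\[
\mathcal I=\bigl\{i:\ |\ip{\bx_i}{\bt}|/w_i=\max_j|\ip{\bx_j}{\bt}|/w_j>0\text{ for some }\bt\bigr\}
\]
contains the supports of all optimal solutions of \eqref{prob}, for all $f$ and $\eta$, and
\[
\E|\mathcal I|\le(CL/n)^{(n-1)/2}.
\]
\item[(ii)] If also $(CL/n)^{n-1}\le p$, there is a random design $\X$ such that every norm with distortion at most $K$ satisfies
\[
\E\, d(h,\X)\ge\bigl(L/(Cn)\bigr)^{(n-1)/2}.
\]
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:rand}. We add three comments.
\begin{itemize}
\item By Fubini's theorem, (ii) is a lower bound for every random norm. Its extra condition holds automatically when $K\ge2$, because then $p\ge2^L$. It also holds when $n$ and $K>1$ are fixed and $p$ is large.
\item Taking $K=1+\eps$, random weights within a factor $1+\eps$ of each other leave $O_n((\eps^{-1}\log p)^{(n-1)/2})$ features in expectation. The loss may depend on the weights.
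\item Almost surely, $\mathcal I$ indexes the vertices of $\operatorname{conv}\{\pm\bx_j/w_j\}$. Indeed, for $\bx_i\neq\vc0$, at most one value of $w_i$ puts $\bx_i/w_i$ on the relative boundary of $\operatorname{conv}\{\pm\bx_j/w_j:j\ne i\}$. So $\mathcal I$ is found by the output-sensitive extreme ray routine \cite{Cla94} used in \cite{Jal20}, applied to the vectors $(\pm\bx_j/w_j,1)$.
\end{itemize}

\subsection{Corollaries and Special Cases}\label{sec:cor}

\subsubsection{Example; Polyhedral Norms}
The next statement completes the proof of Theorem~\ref{thm:simple}.

\begin{proposition}
If $r$ is a polyhedral norm and $n\ge2$, then $d_n(h)=p$.
\end{proposition}
\begin{proof}
We claim that for every $m$-dimensional polytope there are a line $\vc a+t\vc b$ and numbers $t_0,\dots,t_m$ such that the functionals $\vc a+t_j\vc b$ have unique, affinely independent maximizers. This is trivial for $m=0$.

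For $m\geq1$, take such a line for a facet with outer normal $\vc\nu$, choose $t_*<\min_{j<m}t_j$, and add $\lambda(t-t_*)\vc\nu$ to the line. For large $\lambda$, the old maximizers are the unique maximizers over the whole polytope, and all maximizers at $t_m=t_*-1$ lie off the affine hull of the facet. A small perturbation of $\vc a$ makes the last one unique. Now apply the claim to the unit ball of $r$, and use $\vc a,\vc b$ as rows of $\X$.
\end{proof}

\subsubsection{Example; Polynomial Distortion}
When $L$ is fixed, the upper bound of Theorem~\ref{thm:det} cannot be improved even by one dimension.

\begin{theorem}\label{thm:exact}
Fix $n\ge2$ and $L>0$, and let $k=2\lceil L/2\rceil$. For all large $p$, over the norms on $\R^p$ with distortion at most $p^{1/L}$,
\[
\min_r\, d_n(h)=\min_r\,\max_{\X}D(r,\X)=\binom{n+k-2}{n-1}.
\]
\end{theorem}
\begin{proof}
Call the right-hand side $m$. Suppose that $d_n(h_j)<m$ for admissible norms in dimensions $p_j\to\infty$. Let $E$ be an ultraproduct of the spaces $(\R^{p_j},h_j)$ along a free ultrafilter. By Lemma~\ref{lem:james}(ii), for every $N$ the space $E$ contains $N$ vectors of norm at least $N^{-1/L}$ whose signed sums all have norm at most $1$. Hence $q=\inf\{q':E\text{ has cotype }q'\}$ is at least $\max\{2,L\}$.

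The Maurey--Pisier theorem \cite{MP76} states that an infinite-dimensional Banach space contains almost isometric copies of every $\ell_q^m$, for this value $q\in[2,\infty]$. If $q=\infty$, then $E$ contains almost isometric copies of every finite-dimensional space, and we reset $q=k$. In either case there are sections $g_j$ of norms from our sequence that converge to $\norm{\cdot}_q$ on $\R^m$.

Let $\varphi(t)=\operatorname{sign}(t)|t|^{q-1}$. If $q$ is an even integer, then $q\ge k$, and the functions $\varphi(\ip{\bx}{\cdot})$ span all forms of degree $q-1$, a space of dimension at least $m$. Otherwise $\varphi(\ip{\bx}{\cdot})$ fails to be smooth exactly on $\bx^\perp$, so pairwise nonparallel vectors give independent functions. Either way, some $m\times m$ matrix $[\varphi(\ip{\bx_i}{\bt_l})]$ is nonsingular.

Its columns are positive multiples of the gradients of $\norm{\cdot}_q$ at the points $\X^T\bt_l$. All subgradients of $g_j$ at these points converge to those gradients. Thus $d(g_j,\X)\ge m$ for large $j$, contradicting \eqref{eq:mono}.
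\end{proof}

\subsubsection{Corollary; Growing Sample Size}
For fixed $K\ge2$, a worst-case expected dimension of $p^{o(1)}$ is achievable if and only if $n=o(\log p)$. Sufficiency is Theorem~\ref{thm:rand}(i). For necessity, apply (ii) with $\min\{n,\lfloor L/(e^2C)\rfloor\}$ rows and fill the other rows with zeros.

\subsubsection{Corollary; The Class $\mathfrak F$ and Standardized Data}
Let $\by$ be a unit vector and $b=\ip{\bt}{t\by}>0$. For the loss $\ip{\bt}{\bu-t\by}^2$, the inequality defining $\mathfrak F(\X,t\by)$ in \cite{Jal20}, with $\gamma=1/2$ and $\alpha=1$, reads
\[
\eta/2\le b\,h(\X^T\bt)<b^2-\eta/2 .
\]
It holds for small $\eta$ whenever $0<h(\X^T\bt)<b$. By the proof of Lemma~\ref{lem:kkt}(ii), any limit as $t\to\infty$ of reductions for these losses is a transversal. So for large $t$, every reduction for $\mathfrak F(\X,t\by)$ has dimension at least $d(h,\X)$.

We may also divide the data by $t$, append a row that gives every column unit length, and append a zero to $\by$. The losses above simply ignore the new row. Our lower bounds therefore hold for standardized data with $n+1$ samples.

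\section{Randomizing the Weights}\label{sec:rand}

Constants in this section are absolute. We use the covering theorem of Arya, da Fonseca and Mount \cite{AFM24} in the following form. For an origin-symmetric convex body $B\subset\R^n$ and $0<\eps\le1$, there is a cover of $B$ by at most $C^n\eps^{-(n-1)/2}$ sets $\bt_0+M$, where each $M$ is an origin-symmetric convex body and $\bt_0+2M\subseteq(1+\eps)B$.

\begin{proof}[Proof of Theorem~\ref{thm:rand}(i)]
We have $w_i\in[1/K,1]$ and $h(\bz)=\max_i|z_i|/w_i$, so the claim about supports follows from Lemma~\ref{lem:kkt}(i). We may take the $\xi_i$ uniform on $[0,1]$, since the event $\min_i\xi_i\ge1/p$ has probability at least $1/4$. We restrict $\bt$ to the column space of $\X$; a dimension below $n$ only improves the counts that follow.

Let $\eps=n/L\le1/14$ and cover $B=\{\bt:\norm{\X^T\bt}_L\le1\}$ as above. Fix a piece $\bt_0+M$ that meets the boundary of $B$, and put
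\[
a_i=|\ip{\bx_i}{\bt_0}|,\qquad b_i=\max_{\vc v\in M}\ip{\bx_i}{\vc v},\qquad
u_i=(a_i+b_i)^L,\qquad \ell_i=(a_i-b_i)_+^L .
\]
On this piece, $\ell_i\le|\ip{\bx_i}{\bt}|^L\le u_i$. We first compare $\sum_i u_i$ with $\sum_i\ell_i$.

Take a $\frac12$-net of $M$, in the norm defined by $M$, with at most $5^n$ points. Then $a_i+b_i\le|\ip{\bx_i}{\bt_0+2\vc v}|$ for some net point $\vc v$. Therefore
\[
\textstyle\sum_iu_i\le5^n(1+\eps)^L\le14^n .
\]
A boundary point of $B$ in the piece is the midpoint of $\bt_0$ and a point of $(1+\eps)B$. Hence $\sum_ia_i^L\ge(1-\eps)^L\ge4^{-n}$. The indices with $b_i>7\eps a_i$ contribute at most $14^n(1+7\eps)^{-L}\le8^{-n}$ to this sum. The other indices give
\[
\textstyle\sum_i\ell_i\ge(1-7\eps)^L\cdot\frac12\,4^{-n}\ge\frac12\,4^{-8n}.
\]

If $i$ attains the maximum defining $\mathcal I$ somewhere on the piece, then $u_i>0$ and $\xi_j\ge\xi_i\ell_j/u_i$ for all $j\ne i$. The probability of this is at most
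\[
\int_0^1\exp\Bigl(-t\sum_{j\ne i}\ell_j/u_i\Bigr)dt
\le\min\Bigl\{1,\frac{u_i}{\sum_{j\ne i}\ell_j}\Bigr\}\le\frac{2u_i}{\sum_j\ell_j}.
\]
So each piece contributes at most $C^n$ indices in expectation. By homogeneity it suffices to consider $\bt$ on the boundary of $B$, and summing over the pieces proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}(ii)]
Let $k=L/4$ and $\rho=\sqrt{8n/k}\le1/2$. Draw the columns independently with density proportional to $\norm{\bx}_2^{-k-n}$ on $\{\norm{\bx}_2\ge1\}$. Then $\bx_i=R_i\bu_i$, where $\bu_i$ is uniform on the sphere and, independently, $\Prob(R_i>t)=t^{-k}$ for $t\ge1$.

Fix a unit vector $\bt$ and let $\bz=\X^T\bt$. Given $\bz$, the distance $t$ from $\bx_i$ to the line $\R\bt$ has density proportional to $t^{n-2}(z_i^2+t^2)^{-(k+n)/2}$ on $\{z_i^2+t^2\ge1\}$. For $t\ge\max\{1,|z_i|\}$, this density times $t^3$ is nonincreasing, as $k\ge n+2$. So $t$ has mean at most $2\max\{1,|z_i|\}$. If $|z_i|\ge1$, a beta integral shows that $t^2/z_i^2$ has mean $(n-1)/(k-1)\le n/k$. Let $\mathcal C(\bt)=\{i:\min_\pm\norm{\bu_i\pm\bt}_2\le\rho\}$. We conclude that
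\begin{align}\label{eq:cond}
\E[R_i\mid\bz]\le3\max\{1,|z_i|\},\qquad
\Prob(i\notin\mathcal C(\bt)\mid\bz)\le1/8\ \text{ if }|z_i|\ge1 .
\end{align}

A cap of radius $\rho$ has measure at least $(c\rho)^{n-1}$, and $\ip{\bu}{\bt}^k\ge4^{-4n}$ on the cap around $\bt$. Therefore
\[
\Prob(|z_i|\ge K^2)=K^{-2k}\,\E|\ip{\bu_i}{\bt}|^k\ge p^{-1/2}(c\rho)^{n-1}\ge1/p .
\]
So $Z=\norm{\bz}_\infty\ge K^2$ with probability at least $1/2$. Condition on such a $\bz$. Almost surely $\bb=\nabla h(\bz)$ exists. It depends only on $\bz$ and lies in every transversal. Put
\[
b=\sum_{|z_i|<1}|\beta_i|,\qquad Q=\sum_{|z_i|\ge1}|\beta_iz_i| .
\]
As $\norm{\bb}_1\le K$, we have $Z\le\ip{\bb}{\bz}\le b+Q\le b+(K-b)Z$. Thus $b\le(K-1)Z/(Z-1)\le Z/2\le Q$.

By \eqref{eq:cond} and Markov's inequality, each of the events
\[
\sum_iR_i|\beta_i|\le24Q,\qquad \sum_{i\in\mathcal C(\bt)}R_i|\beta_i|\ge Q/2
\]
has conditional probability at least $3/4$. Hence, with probability at least $1/4$, the set $\mathcal C(\bt)$ carries at least $1/48$ of the $\ell_1$ norm of $(R_i\beta_i)_i$.

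Choose $m\ge(c/\rho)^{n-1}$ unit vectors with $\norm{\bt_j\pm\bt_l}_2>2\rho$ for $j\ne l$. The sets $\mathcal C(\bt_j)$ are disjoint. Apply Lemma~\ref{lem:auerbach} to the image of a smallest transversal under $\operatorname{diag}(R_i)$. This gives $\E\,d(h,\X)\ge m/192$.
\end{proof}

\section{The Main Ingredients of Theorem~\ref{thm:det}}\label{sec:ingr}

Constants in this section depend only on $n$. Proposition~\ref{prop:dich} produces diffuse sections. Proposition~\ref{prop:diffuse} shows that they have large transversals, using Propositions~\ref{prop:test} and~\ref{prop:inf}.

\subsection{Finding a Diffuse Section}

\begin{proposition}\label{prop:dich}
There is a constant $C$ with the following property. Let $g$ be an $(N,\Lambda)$-cube with $\Lambda\le1$, let $k\ge C$ be an integer, and assume $\log N\ge Ck\log k$. Then some section of $g$ is either $k$-diffuse or an $(N',\Lambda')$-cube with
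\[
N'\ge N^{1/200},\qquad \Lambda'\le C\max\{\Lambda k/\log N,\ k^{-10}\}.
\]
\end{proposition}
\begin{proof}
The function $\Phi(t)=\min_{|S|=t}\bar g(\one_S)$ is nondecreasing on $[N]$, with values in $[e^{-\Lambda},1]$. Let $W=\lceil e^{2Ak}\rceil$. At least $c\log N/k$ powers of $W$ lie in $[\sqrt N,N]$. So one of them, say $t$, satisfies
\[
\Phi(t/W)\ge e^{-\delta}\Phi(t),\qquad\text{where }\delta=\max\{\Lambda k/(c\log N),\ k^{-10}\}\le1/600 .
\]
Let $S$ attain $\Phi(t)$.

We next pass from random signs to all signs by thinning $S$, an idea of Talagrand \cite{Tal95}. Keep each $i\in S$ independently with probability $\delta$. Let $\delta_i$ be the indicators and $S'$ the resulting set. With $\bb$ ranging over the unit ball dual to $g$, we have $U(T)=\max_{\bb}\sum_{i\in T}|\beta_i|$. Hence
\begin{align*}
\E\,U(S')&\le\delta+\E\max_{\bb}\sum_{i\in S}(\delta_i-\delta)|\beta_i|
\le\delta+\E\max_{\bb}\sum_{i\in S}\varsigma_i|\beta_i|\\
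&\le\delta+\E\max_{\bb}\sum_{i\in S}\varsigma_i\beta_i=\delta+\Phi(t)\le(1+3\delta)\Phi(t).
\end{align*}
The second step holds because a centered variable in $[-1,1]$ is dominated by a uniform sign in the convex order. The third is the contraction principle \cite[proof of Theorem 4.12]{LT91}: applying a $1$-Lipschitz function to each $\beta_i$ does not increase $\E\max_{\bb}\sum_i\varsigma_i\beta_i$.

By Chebyshev's inequality, $|S'|\ge\delta t/2$ with probability at least $1-\delta$. So some outcome has $s_0=|S'|\ge\delta t/2\ge N^{1/3}$ and $U(S')\le e^{5\delta}\Phi(t)$. Restrict $g$ to $S'$, rescale so that $U(S')=1$, and let $\eps=6\delta$. Now $\bar g(\one_T)\ge1-\eps$ for all $T\subseteq S'$ with $|T|\ge t/W$.

Take a maximal family of disjoint sets $T\subseteq S'$ with $|T|\le\lceil s_0^{49/50}\rceil$ and $U(T)>1-30\eps$. If it has at least $s_0^{1/50}/4$ members, Lemma~\ref{lem:james}(i) gives the required cube, with $\Lambda'=60\eps$. Otherwise, restrict $g$ to the $s\ge s_0/2\ge k^{Ak}$ coordinates that the family leaves uncovered. Condition (b) of Setup~\ref{set:diffuse} holds by maximality. Condition (a) holds because $e^{-Ak}s\ge e^{-Ak}\delta t/4\ge t/W$.
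\end{proof}

\subsection{The Random Design and Its Test Functions}

Let $k,s,\eps$ be as in Setup~\ref{set:diffuse}, and put
\[
m=k^{n-1},\qquad \sigma=s^{1/50},\qquad \kappa=e^{-A_0k}.
\]
The constant $A_0$ is fixed in the next proof. We then take $A$ so large that $\sigma\ge k^{Ak/50}$ exceeds $1/\kappa$ and each quantity of size $k^{Ck}$ that occurs below. Write $\lambda_a$ for the uniform law on the ball of radius $a$ in $\R^n$. From now on, $\X\in\R^{n\times s}$ has independent columns with the rotation-invariant law
\[
\mu=(1-\kappa-\sigma^{-2})\lambda_{1/2}+\kappa\lambda_1+\sigma^{-2}\lambda_{1+\eps}.
\]
Let $\bt_1,\dots,\bt_m$ be the unit vectors in the directions $(\vc\alpha,1)$, $\vc\alpha\in[k]^{n-1}$. Let $\phi_0(t)=t$ for $1/2<|t|\le1$, and $\phi_0(t)=0$ otherwise.

\begin{proposition}\label{prop:test}
There is a function $\phi$, supported in $[-1,1]$, with $\norm{\phi-\phi_0}_\infty\le\eps$, and there are functions $v_1,\dots,v_m$, supported in the ball of radius $1+\eps/2$, with $\norm{v_j}_\infty\le\sigma^3/2$, such that for $\bx\sim\mu$,
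\[
\E\bigl[v_j(\bx)\bigm|\ip{\bx}{\bt_l}\bigr]=\one\{j=l\}\,\phi(\ip{\bx}{\bt_l}).
\]
\end{proposition}
\begin{proof}
Let $q=(n-1)(k-1)$, and let $\varrho$ be the density of a one-dimensional marginal of $\mu$. It is at least $c$ on $[-1/4,1/4]$ and has mass at most $2\kappa$ outside $[-1/2,1/2]$. Expanding a polynomial $P$ of degree less than $q$ in the Legendre basis of $[-1/4,1/4]$ gives
\[
\Bigl|\int\phi_0\varrho P\Bigr|\le2\kappa\max_{[-1,1]}|P|\le\kappa\, C^q\int_{-1/4}^{1/4}|P| .
\]
By the Hahn--Banach theorem, some function $\chi$ supported in $[-1/4,1/4]$, with $\norm{\chi}_\infty\le\kappa C^q$, satisfies $\int\chi P=\int\phi_0\varrho P$ for all such $P$. Put $\phi=\phi_0-\chi/\varrho$. For $A_0$ large, $\norm{\phi-\phi_0}_\infty\le k^{-10}\le\eps$.

The first $q$ moments of $\phi\varrho$ vanish. Hence $\phi\varrho=\Psi^{(q)}$ for a function $\Psi$ supported in $[-1,1]$, whose derivatives of orders $0,\dots,q$ are bounded by $C$.

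Fix $j$, with multi-index $\vc\alpha$, and write $\bx_\perp$ for the component of $\bx$ orthogonal to $\bt_j$. Let $\zeta$ be the probability density on $\bt_j^\perp$ proportional to $(\eps-\norm{\bx_\perp}_2^2)_+^{q+1}$. Define
\[
F(\bx)=\Psi(\ip{\bx}{\bt_j})\,\zeta(\bx_\perp),\qquad
G=\Bigl(\prod_{\bu}\frac{\partial_{\bu}}{\ip{\bu}{\bt_j}}\Bigr)F,
\]
where $\bu$ runs over the $q$ vectors $\be_i-a\be_n$ with $i\in[n-1]$ and $a\in[k]\setminus\{\alpha_i\}$. The support of $G$ lies in the ball of radius $\sqrt{1+\eps}\le1+\eps/2$. Since $\eps\ge k^{-10}$, $\norm{\bu}_2\le k+1$ and $|\ip{\bu}{\bt_j}|\ge1/(k\sqrt n)$, we have $\norm{G}_\infty\le k^{Ck}$. For a smooth function $H$, integration by parts gives
\[
\int G(\bx)H(\ip{\bx}{\bt_l})\,d\bx=(-1)^q\prod_{\bu}\frac{\ip{\bu}{\bt_l}}{\ip{\bu}{\bt_j}}\int F(\bx)H^{(q)}(\ip{\bx}{\bt_l})\,d\bx .
\]
For $l\ne j$, one of the factors vanishes. For $l=j$, the right-hand side is $(-1)^q\int\Psi H^{(q)}=\int\phi\varrho H$. Let $v_j$ be $G$ divided by the density of $\mu$, which is at least $c\sigma^{-2}$ on the support of $G$.
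\end{proof}

\subsection{Events of a Whole Circle Have Low Influence}

Some entries of the gradients may be very large. We must discard them without disturbing the conditional means in Proposition~\ref{prop:test}, and the next statement makes this possible. Let $\bz(t)=\X^T(\cos t,\sin t,0,\dots,0)$. Write $\E_j$ for integration over the $j$-th coordinate, and $\norm{\cdot}$ for the $L^2$ norm.

\begin{proposition}\label{prop:inf}
For an open set $\mathcal A\subseteq\R^s$, let $\mathcal B$ be the event that $\bz(t)\in\mathcal A$ for some $t$, and let $\psi(\bz)=\Prob(\mathcal B\mid\bz(0)=\bz)$. Then
\[
I:=\sum_{j=1}^s\norm{\psi-\E_j\psi}^2\le C\sigma\sqrt s .
\]
\end{proposition}
\begin{proof}
Let $P_tH=\E[H(z_1(t))\mid z_1(0)]$. This operator is self-adjoint, by reflection symmetry.

Suppose first that the column has the law $\lambda_{1+\eps}$. Up to scale, this is the projection of the uniform law on the sphere $S^{n+1}\subset\R^{n+2}$. By the Funk--Hecke formula and Laplace's integral \cite{Mul66}, $P_t$ is diagonal in the basis of orthogonal polynomials. Its eigenvalue in degree $a$ is $\E(\cos t+\mathrm i\,\xi\sin t)^a$, where $\xi$ is a coordinate of a uniform point on $S^n$. Since $\E\xi^2\le1/3$, for $a\ge1$ this has modulus at most
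\[
\E\bigl(1-(1-\xi^2)\sin^2t\bigr)^{1/2}\le1-\tfrac13\sin^2t .
\]
Thus $\E\bigl(H(z_1(0))\pm H(z_1(t))\bigr)^2\ge\frac23\sin^2t\cdot\operatorname{Var}H$ under $\lambda_{1+\eps}$.

Now $\sigma^{-2}\lambda_{1+\eps}\le\mu\le3^n\lambda_{1+\eps}$, so the same inequality holds under $\mu$ with an extra factor $3^{-n}\sigma^{-2}$ on the right. Therefore, under $\mu$, the norm of $P_t$ on centered functions is at most $\rho(t)=1-c\sigma^{-2}\sin^2t$.

Let $\psi=\sum_{a=0}^s\psi_a$ be the orthogonal Hoeffding decomposition, where $\psi_a$ collects the terms that involve exactly $a$ coordinates. Then $I=\sum_aa\norm{\psi_a}^2$. The operator $P_t^{\otimes s}$ preserves the $a$-th level and has norm at most $\rho(t)^a$ there. For $a\ge1$, the average of $\rho(t)^a$ over $t$ is at most $C\sigma/\sqrt a$.

Put $F=\sum_aa\psi_a$, and let $\bar F$ be the average of $F(\bz(t))$ over $t\in[0,2\pi]$. Both $\mathcal B$ and the law of $\X$ are invariant under rotations of the first two rows. Hence $I=\E[\one_{\mathcal B}F(\bz(0))]=\E[\one_{\mathcal B}\bar F]$, and
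\[
I^2\le\E\bar F^2\le C\sigma\sum_{a=1}^sa^{3/2}\norm{\psi_a}^2\le C\sigma\sqrt s\,I .\qedhere
\]
\end{proof}

\subsection{Diffuse Norms Have Large Transversals}

\begin{proposition}\label{prop:diffuse}
If $g$ is $k$-diffuse, then $d_n(g)\ge k^{n-1}/2$.
\end{proposition}
\begin{proof}
We may assume $d_n(g)\le m$. Let $\bz^l=\X^T\bt_l$. Each $\bz^l$ has the law of $\bz(0)$, which has a density. So almost surely the gradients $\bb^l=\nabla g(\bz^l)$ exist. They lie in every transversal, and all subgradients of $g$ have $\ell_1$ norm at most $1$. We show that, with positive probability, at least $m/2$ of the $\bb^l$ are linearly independent.

\emph{Step 1: discarding large entries.}
Let $\tau=\sigma^5/s$, $a=1+\eps/2$ and $a'=1+3\eps/4$. Write $\bz[i\to u]$ for $\bz$ with its $i$-th entry replaced by $u$, and define
\[
\mathcal A_i=\Bigl\{\bz:\ \max_\pm\bigl(g(\bz[i\to\pm a'])-g(\bz[i\to\pm a])\bigr)>\tau(a'-a)\Bigr\}.
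\]
This set is open and does not depend on $z_i$. Let $\mathcal B_i$ and $\psi_i$ be the corresponding objects from Proposition~\ref{prop:inf}. Then $\mathcal B_i$ does not depend on $\bx_i$, $\psi_i$ does not depend on $z_i$, and $\psi_i=1$ on $\mathcal A_i$. By convexity,
\begin{align}\label{eq:small}
\psi_i(\bz^l)<1\ \text{ and }\ |z^l_i|\le a\quad\Longrightarrow\quad|\beta^l_i|\le\tau .
\end{align}

Call $i$ \emph{heavy} if, for some $\bt$, every $\bb\in\partial g(\X^T\bt)$ has $|\beta_i|>\tau$. By Lemma~\ref{lem:auerbach}, at most $m/\tau$ indices are heavy. Condition on all columns except $\bx_i$, and suppose that $\mathcal B_i$ holds, with some $t$ and some sign. With probability at least $c\eps^n\sigma^{-2}$ we have $\pm z_i(t)\ge a'$ for that sign, and convexity then makes $i$ heavy. Hence $\sum_i\Prob(\mathcal B_i)\le Cm\sigma^2/(\tau\eps^n)$.

Define the weights $\omega_i=\prod_{l=1}^m(1-\psi_i(\bz^l))\in[0,1]$. The weight $\omega_i$ does not depend on $\bx_i$, and
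\begin{align}\label{eq:omega}
\E\sum_i(1-\omega_i)\le m\sum_i\Prob(\mathcal B_i)\le s/\sigma^2 .
\end{align}
Put
\[
M_{jl}=\sum_i\omega_i\,v_j(\bx_i)\,\beta_i^l,\qquad \Gamma_l=\sum_i\omega_i\,\phi(z^l_i)\,\beta^l_i .
\]
The matrix $\vc M$ is the product of an $m\times s$ matrix and $[\bb^1\cdots\bb^m]$, so it suffices to bound its rank from below.

\emph{Step 2: $\vc M$ is close to $\operatorname{diag}(\Gamma_l)$.}
Fix $j$ and $l$. Let $w(\bx)=v_j(\bx)-\one\{j=l\}\phi(\ip{\bx}{\bt_l})$ and $Y_i=\omega_iw(\bx_i)\beta_i^l$. The $(j,l)$ entry of $\vc M-\operatorname{diag}(\Gamma_l)$ is $\sum_iY_i$.

Let $\Delta_i$ subtract from a function of $\X$ its average over $\bx_i$, conditionally on $z_i^l$ and on the other columns. The $\Delta_i$ are commuting orthogonal projections. Since $\omega_i$ does not depend on $\bx_i$ and $\bb^l$ depends only on $\bz^l$, Proposition~\ref{prop:test} gives $\Delta_iY_i=Y_i$. So $\E[Y_iY_{i'}]=\E[(\Delta_{i'}Y_i)(\Delta_iY_{i'})]$, and
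\[
\E\Bigl(\sum_iY_i\Bigr)^2\le\sum_{i,i'}\norm{\Delta_{i'}Y_i}^2 .
\]
Factor $Y_i=Z_i\Pi_i$, where
\[
Z_i=w(\bx_i)\beta^l_i(1-\psi_i(\bz^l)),\qquad \Pi_i=\prod_{l'\ne l}(1-\psi_i(\bz^{l'})).
\]
We have $|w|\le\sigma^3$, and $w(\bx_i)=0$ unless $|z_i^l|\le a$. So \eqref{eq:small} gives $|Z_i|\le\sigma^3\tau$.

For $i'\ne i$ we have $\Delta_{i'}Y_i=Z_i\Delta_{i'}\Pi_i$. Replacing $\psi_i$ by $\E_{i'}\psi_i$ in each factor of $\Pi_i$ gives a function that $\Delta_{i'}$ annihilates. All factors lie in $[0,1]$, so $\norm{\Delta_{i'}\Pi_i}\le m\norm{\psi_i-\E_{i'}\psi_i}$. Proposition~\ref{prop:inf} now yields
\[
\E\Bigl(\sum_iY_i\Bigr)^2\le s\,(\sigma^3\tau)^2\bigl(1+Cm^2\sigma\sqrt s\bigr)\le\sigma^{18}s^{-1/2}=\sigma^{-7}.
\]
Sum over $j,l$ and apply Markov's inequality. With probability at least $1-1/\sigma$, the Frobenius norm satisfies
\begin{align}\label{eq:frob}
\norm{\vc M-\operatorname{diag}(\Gamma_l)}_F\le\eps .
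\end{align}

\emph{Step 3: the diagonal is large.}
Fix $l$ and drop the superscript. Each index lies in $T=\{i:|z_i|\ge1-\eps\}$ independently, with probability at least $c\kappa\eps^n\ge2e^{-Ak}$. By Chebyshev's inequality, $|T|\ge e^{-Ak}s$ with probability at least $1-\eps$. The entries of $\bz$ are independent and symmetric, so condition (a) of Setup~\ref{set:diffuse} gives
\[
\E\,g(\bz)=\E\,\bar g(\bz)\ge(1-\eps)^3\ge1-3\eps .
\]
Also $g(\bz)\le1+\eps$. By Markov's inequality, $g(\bz)\ge1-11\eps$ with probability at least $2/3$.

Let $\bz'$ be $\bz$ with all entries of modulus at most $1/2$ set to zero, and let $z''_i=z_i'-\omega_i\phi_0(z_i)$. Both $2\bz-\bz'$ and $\bz''$ have entries of modulus at most $1+\eps$. Moreover $|z_i''|\le1-\omega_i+2\cdot\one\{|z_i|>1\}$, so \eqref{eq:omega} gives $\E\norm{\bz''}_1\le3s/\sigma^2$.

Thus $\norm{\bz''}_1\le s/\sigma$ with probability at least $1-3/\sigma$. In that case $\bz''/(1+\eps)$ is a convex combination of vectors in $\{0,\pm1\}^s$ with at most $\lceil s/\sigma\rceil$ nonzero entries. Condition (b) then gives $g(\bz'')\le(1+\eps)(1-30\eps)\le1-29\eps$.

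Recall that $\ip{\bb}{\bz}=g(\bz)$ and $\ip{\bb}{\cdot}\le g$. With probability at least $2/3-3/\sigma$, we obtain
\begin{align*}
\sum_i\omega_i\phi_0(z_i)\beta_i&=2g(\bz)-\ip{\bb}{2\bz-\bz'}-\ip{\bb}{\bz''}\\
&\ge2(1-11\eps)-(1+\eps)-(1-29\eps)=6\eps .
\end{align*}
Since $\norm{\phi-\phi_0}_\infty\le\eps$ and $\norm{\bb}_1\le1$, this implies $\Gamma_l\ge5\eps$.

\emph{Step 4: conclusion.}
For each $l$, the probability that both \eqref{eq:frob} and $\Gamma_l\ge5\eps$ hold exceeds $1/2$. So with positive probability, \eqref{eq:frob} holds and at least $m/2$ indices have $\Gamma_l\ge5\eps$. The principal submatrix of $\vc M$ on these indices is invertible.
\end{proof}

\section{Discussions}

\subsection{Future Directions}
We do not know whether the factor $\exp(-C_n\sqrt{\log L})$ in Theorem~\ref{thm:det} can be removed. It comes from iterating Proposition~\ref{prop:dich}. For fixed norms, the sharp dependence on $n$ and the behavior as $K\to1$ also remain open. We have treated norms only, and have not considered asymmetric gauges.

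\subsection{Connections}

\para \emph{Representer theorems} are persistent reductions of dimension $n$, and Argyriou, Micchelli and Pontil \cite{AMP09} characterize the differentiable regularizers that admit them. Koltchinskii \cite{Kol09} uses $\ell_q$ norms with $q$ near $1$ as proxies for $\ell_1$. Salzo, Suykens and Rosasco \cite{SS20,SSR18} kernelize these norms when the dual exponent is even. Theorems~\ref{thm:det} and~\ref{thm:exact} show that this construction is essentially optimal among all norms. We know of no earlier lower bound on the dimension in terms of the distortion.

\para \emph{Random feature weights} appear in the randomized lasso of Meinshausen and B\"uhlmann \cite{MB10}, where the goal is consistent selection. Comparing an $\ell_L$ norm with a randomly rescaled maximum is the max-stability device from sketching \cite{And17}. The order $(\log p)^{(n-1)/2}$ is that of the number of vertices of a Gaussian polytope \cite{Ray70}, and convex hulls under additive noise are studied in \cite{DGGT16}. In Theorem~\ref{thm:rand}(i), the points are arbitrary and only their lengths are perturbed.

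\para \emph{Coresets} for directional width \cite{AHV04} have size independent of $p$. In our terms, they amount to choosing the weights after seeing the design. Theorem~\ref{thm:simple} measures the cost of committing to the regularizer first.

\para \emph{Ridge functions and tomography} are the source of Proposition~\ref{prop:test}. Removing ridge functions with directional derivatives is classical \cite{DS84}. The spectral computation in Proposition~\ref{prop:inf} goes back, for the disc, to Logan and Shepp \cite{LS75}. The gradient of a general norm is not a ridge function of the columns, and Step~2 above shows that it behaves like one against our test functions.

\end{document}
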